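# Worst-case convergence rates of inexact forward–backward algorithms for image restoration with Cauchy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonettini, Prato, and Rebegoldi proved that their inexact forward–backward algorithm, applied to total variation deblurring with Cauchy noise, has objective error $\mathcal O(k^{-p})$ for some unspecified $p>1$. We study how far this can be improved when the model is fixed and only the observed image varies. Under a bound on the weight of the data term, which their experiment satisfies, we construct images with $n$ pixels for which $p\le 1+\mathcal O(\log n/n)$. The slow rate occurs at a strict local minimizer, from an open set of starting points, for all admissible steplengths, metrics, and bounded relative errors. With the size, blur, and parameters of their experiment, we obtain the exact rate $k^{-24/23}$. For denoising with anisotropic total variation, data weight $\rho$, and noise scale $\gamma$, the result is sharp. The best exponent valid for all images is $1+\Theta(\log n/n)$ if $\rho<8\gamma$, whereas it stays bounded away from $1$ if $\rho>8\gamma$. The main step is to show that the highest order of a critical point of a Cauchy log-likelihood with $n$ observations is $\Theta(n/\log n)$.

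**Key words.** forward–backward algorithms, Kurdyka–Łojasiewicz exponent, lower bounds, Cauchy noise, equal-weight quadrature

**AMS subject classifications.** 65K05, 90C26, 41A55

## 1. Introduction.

A blurred image $g\in\mathbb R^n$ corrupted by Cauchy noise of scale $\gamma>0$ can be restored by solving

$$\min_{x\ge0}\ \frac\rho2\sum_{i=1}^n\log\big(\gamma^2+((Hx)_i-g_i)^2\big)+J(x),\tag{1.1}$$

where $H$ is the blurring operator, $J$ is the discrete total variation, and $\rho>0$ [16]. The first term is nonconvex, and the proximal operator of the second has no closed form.

In [5], Bonettini, Prato, and Rebegoldi analyze a variable metric forward–backward (FB) algorithm designed for these two difficulties. They apply the Kurdyka–Łojasiewicz (KL) inequality to a surrogate built from the FB envelope. Under a relative error criterion, a KL exponent $\theta\in(\frac12,1)$ yields an objective error $\mathcal O(k^{-1/(2\theta-1)})$ [5, Theorem 9]. For their test problem (1.1), they deduce a rate $\mathcal O(k^{-p})$ with some $p>1$ [5, section 4.1]. The later works [4, 6] use simpler surrogates and allow a constant relative tolerance, but they do not identify the exponent.

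The passage from $\theta$ to the rate goes back to [1, 8], and power functions show that it is tight; see [9]. The remaining question is which exponents actually occur in (1.1). The calculus in [14] gives $\theta=\frac12$, and hence linear convergence, for many structured models. At the other extreme, polynomials of fixed degree can have exponents exponentially close to $1$ in the dimension [7, 12]. Such examples are obtained by choosing the function freely, whereas in (1.1) one can choose only a shift $g_i$ for each pixel. To our knowledge, the worst case for (1.1) has not been estimated before.

Let $p_N$ be the best rate exponent that is valid for every observed image with $n=N^2$ pixels. We prove the following results.

- If $\rho/\gamma$ is below a threshold depending on the blur, then $p_N\le1+C\log n/n$ for large $N$ (Theorem 4). The configuration of [5] is below this threshold. Therefore no $p>1$ works for it at all image sizes.
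- For that configuration at its actual size, $p_{256}\le24/23$ (Corollary 1).
- For anisotropic denoising, $p_N-1$ has exact order $\log n/n$ if $\rho<8\gamma$, and it is bounded away from zero if $\rho>8\gamma$ (Theorem 5).

The lower bounds concern the iterates themselves, so no other choice of surrogate can remove them.

The proofs reduce to a question about the Cauchy likelihood. Its multiple critical points are a classical subject [2, 15], and we need to know how degenerate a single one can be. Counting parameters suggests an order proportional to $n$, but the answer is $n/\log n$ (Theorem 2). The link between flat potentials of equal charges and equal-weight quadrature appears in [13]. Our passage from a measure to a finite sample follows the topological method of Kane [11]; see also [3], and [10] for its combination with Bernstein's inequality. The new ingredients are a suitable measure of logarithmic mass and a matching obstruction.

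Section 2 describes the model and the algorithm. Section 3 treats the likelihood, and section 4 derives the convergence rates. Section 5 lists what remains open.

## 2. Problem description and preliminaries.

**2.1. Notation.** We write $\mathbf 1$ for the vector of ones, $\Pi$ for the orthogonal projector onto $\mathbf 1^\perp$, and $\mathrm i$ for the imaginary unit. The letters $c,C$ denote positive constants that may change from line to line, and $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$. We set

$$\psi(u)=\tfrac12\log(1+u^2),\qquad \psi'(u)=\frac{u}{1+u^2}=\operatorname{Re}\frac1{u-\mathrm i}.$$

Note that $|\psi'|\le\psi'(1)=\frac12$ and $|\psi''|\le1$.

**2.2. Problem description.** Pixels are indexed by $\{1,\dots,N\}^2$, with $N\ge3$ and $n=N^2$. A *kernel* is a finitely supported function $\kappa:\mathbb Z^2\to[0,\infty)$ with sum $1$. It defines $(Hx)_i=\sum_j\kappa_jx_{i+j}$, with indices taken periodically, so that $H\mathbf 1=\mathbf 1$.

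Let $\nabla_ix\in\mathbb R^2$ be the forward difference gradient at pixel $i$, with Neumann or periodic boundary conditions, and let $J(x)=\sum_i|\nabla_ix|$. Here $|\cdot|$ is either the Euclidean norm (the *isotropic* case, used in [5]) or the $\ell^1$ norm (the *anisotropic* case). Its dual norm is denoted by $|\cdot|_*$. In both cases $J(x)=J(\Pi x)$, and $J$ is a norm on $\mathbf 1^\perp$.

Up to an additive constant, the objective in (1.1) is $f=f_0+f_1$, where

$$f_0(x)=\rho\sum_i\psi\Big(\frac{(Hx)_i-g_i}{\gamma}\Big),\qquad f_1=J+\iota_{\ge0},\tag{2.1}$$

and $\iota_{\ge0}$ is the indicator function of the nonnegative orthant. The gradient of $f_0$ is Lipschitz continuous with constant $L=\rho/\gamma^2$, and $f$ is continuous on its domain. The sublevel sets of $f$ are compact, since both $\Pi x$ and $Hx$ are bounded on them.

**2.3. The algorithm and the KL property.** Fix $0<\alpha_{\min}\le\alpha_{\max}$, $\mu\ge1$, $\beta,\delta\in(0,1)$, and $\tau\ge0$. A *run* is a sequence generated from some $x^{(0)}\ge0$ as follows.

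- STEP 1. Pick $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and a symmetric matrix $D_k$ with spectrum in $[1/\mu,\mu]$. Let $y^{(k)}$ minimize
$$h_k(z)=\nabla f_0(x^{(k)})^T(z-x^{(k)})+\frac{(z-x^{(k)})^TD_k(z-x^{(k)})}{2\alpha_k}+f_1(z)-f_1(x^{(k)}),$$
and write $\Delta_k=-h_k(y^{(k)})\ge0$.
- STEP 2. Pick $\tilde y^{(k)}$ with $h_k(\tilde y^{(k)})\le-\frac2{2+\tau}\Delta_k$, and put $d^{(k)}=\tilde y^{(k)}-x^{(k)}$.
- STEP 3. Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with $f(x^{(k)}+\lambda d^{(k)})\le f(x^{(k)})+\beta\lambda h_k(\tilde y^{(k)})$.
- STEP 4. Let $x^{(k+1)}$ minimize $f$ over the two points $\tilde y^{(k)}$ and $x^{(k)}+\lambda_kd^{(k)}$.

This covers [5, Algorithm 3.1] under Assumption 4(ii) of that paper, which is the setting of its rate theorem. It also covers constant relative tolerances and the exact FB method with a fixed steplength below $1/L$.

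**DEFINITION 1.** *Fix $\kappa,J,\rho,\gamma$. We denote by $p_N$ the supremum of all $p$ such that, for every $g\in\mathbb R^n$ and every run,*
$$f(x^{(k)})-\lim_{j\to\infty}f(x^{(j)})=\mathcal O(k^{-p}).$$
*The implied constant may depend on $g$ and on the run.*

**DEFINITION 2.** *The function $f$ has KL exponent $\theta\in(0,1)$ at $\bar x$ if*
$$f(x)-f(\bar x)\le C\operatorname{dist}(0,\partial f(x))^{1/\theta}$$
*for some $C$ and all $x\ge0$ near $\bar x$.*

The next lemma is essentially contained in [5, 6]. We include its short proof.

**LEMMA 1.** *There are $a,C>0$ such that every run satisfies*

$$f(x^{(k)})-f(x^{(k+1)})\ge a\Delta_k,\qquad\|x^{(k+1)}-x^{(k)}\|^2\le C\Delta_k.\tag{2.2}$$

*All limit points of a run are stationary. If $f$ has KL exponent $1-1/m$ at each of them, where $m>2$, then $f(x^{(k)})-\lim_jf(x^{(j)})=\mathcal O(k^{-m/(m-2)})$.*

*Proof.* Put $c_0=1/(2\alpha_{\max}\mu)$. Strong convexity gives $h_k(z)\ge-\Delta_k+c_0\|z-y^{(k)}\|^2$. Hence both $x^{(k)}$ and $\tilde y^{(k)}$ lie within $\sqrt{\Delta_k/c_0}$ of $y^{(k)}$, which proves the second inequality in (2.2). For $0<\lambda\le1$, the descent lemma and the convexity of $f_1$ give

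$$f(x^{(k)}+\lambda d^{(k)})-f(x^{(k)})\le\lambda h_k(\tilde y^{(k)})-\lambda\big(c_0-\tfrac{L\lambda}2\big)\|d^{(k)}\|^2.$$

Thus $\lambda_k\ge\min\{1,2\delta c_0/L\}$, and the first inequality follows. In particular, $\Delta_k\to0$.

The optimality condition for $y^{(k)}$ and the Lipschitz continuity of $\nabla f_0$ yield

$$\operatorname{dist}(0,\partial f(y^{(k)}))\le C\sqrt{\Delta_k},\qquad f(x^{(k)})-f(y^{(k)})\le C\Delta_k.$$

The sequences $x^{(k)}$ and $y^{(k)}$ have the same compact set of limit points. These points are therefore stationary, and they have the common value $\bar f=\lim_jf(x^{(j)})$.

Set $\theta=1-1/m$ and $s_k=f(x^{(k)})-\bar f$. Covering the limit set by finitely many KL neighborhoods, we obtain $s_k\le C\Delta_k^{1/(2\theta)}$ for large $k$. Hence $s_k-s_{k+1}\ge cs_k^{2\theta}$. As long as $s_{k+1}>0$, this implies $s_{k+1}^{1-2\theta}-s_k^{1-2\theta}\ge(2\theta-1)c$, which gives the rate. ∎

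## 3. Flatness of the Cauchy likelihood.

For a sample $b\in\mathbb R^n$, define

$$\Phi_b(t)=\sum_{j=1}^n\psi(t-b_j),\qquad m(b)=\min\{l\ge2:\ \Phi_b^{(l)}(0)\ne0\}.$$

The order $m(b)$ is finite because $\Phi_b$ is analytic and not affine. No condition is imposed on $\Phi_b'(0)$, since the total variation will contribute linear terms. In this section $n$ is any positive integer, and $M(n)$ denotes the supremum of $m(b)$ over samples of size at most $n$. For instance, $\Phi_{(1,-1)}(t)=\frac12\log(4+t^4)$, so $M(n)\ge4$ for $n\ge2$.

**3.1. Upper bounds.** A high order forces many observations to lie near the origin. It also forces the sample to spread over an interval of logarithmic length. The first part of the next theorem combines these two facts.

**THEOREM 1.** *Let $b\in\mathbb R^n$ and $m=m(b)$.*

(i) *We have $m\log m\le Cn$ for an absolute constant $C$.*

(ii) *For each $\eta>0$ there is $M_\eta\ge3$, independent of $n$, such that $m\le M_\eta$ whenever $|b_j-1|\ge\eta$ for all $j$.*

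*Proof.* We may assume $m\ge3$. Write $\Phi=\Phi_b$ and $S=\sum_j(1+b_j^2)^{-1}$. The rational function

$$\Phi''(t)=-\frac12\sum_j\big[(t-b_j-\mathrm i)^{-2}+(t-b_j+\mathrm i)^{-2}\big]\tag{3.1}$$

has a zero of order $m-2$ at the origin. In particular, $\sum_j(1-b_j^2)/(1+b_j^2)^2=0$. Consequently,

$$S=2\sum_j(1+b_j^2)^{-2},\qquad\min_j|b_j|\le1,\qquad S\ge\tfrac12.\tag{3.2}$$

(i) We first bound $m$ in terms of $S$. Consider the entire function

$$Q(t)=\prod_w(1-t/w)e^{t/w},$$

where $w$ ranges over the $2n$ points $b_j\pm\mathrm i$. For real $t$,

$$Q(t)=\exp\big(2[\Phi(t)-\Phi(0)-\Phi'(0)t]\big),$$

so $Q-1$ has a zero of order $m$ at the origin. The inequality

$$|(1-z)e^z|^2=(1-2\operatorname{Re}z+|z|^2)e^{2\operatorname{Re}z}\le e^{|z|^2}$$

gives $|Q(t)|\le e^{S|t|^2}$. By (3.2), $Q$ vanishes at a point of modulus at most $\sqrt2$. The Schwarz lemma for $Q-1$ on the disc of radius $2\sqrt2$ then yields $1\le2^{-m}(1+e^{8S})$. Hence

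$$m\le1+8S/\log2\le14S.\tag{3.3}$$

We next bound $S$. On the strip $|\operatorname{Im}t|<\frac12$, formula (3.1) gives $|\Phi''|\le4n$. The function $\tanh(\pi t/2)$ maps this strip conformally onto the unit disc. By the Schwarz lemma, $|\Phi''(t)|\le4n|\tanh(\pi t/2)|^{m-2}$ there.

Put $R=(\log m)/(2\pi)$, so that $\tanh(\pi R/2)\le1-m^{-1/2}$. Then $|\Phi''|\le4n\varepsilon_m$ on $[-R,R]$, where $\varepsilon_m=e^{-(m-2)/\sqrt m}$. Therefore

$$I:=\int_{-R}^R\Big(1-\frac{t^2}{R^2}\Big)\frac{\Phi'(t)-\Phi'(0)}t\,dt\le8Rn\varepsilon_m.\tag{3.4}$$

On the real axis $\Phi'=\operatorname{Re}F$, where $F(t)=\sum_j(t-b_j+\mathrm i)^{-1}$. This function has no poles in the closed upper half-plane, and $|F(t)|\le n/\operatorname{Im}t$ for $\operatorname{Im}t>0$. The term $\Phi'(0)$ contributes nothing to $I$ as a principal value. Closing the contour by the upper semicircle, with an indentation at $0$, we get

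$$I=\operatorname{Re}\Big[\pi\mathrm iF(0)-\mathrm i\int_0^\pi(1-e^{2\mathrm i\vartheta})F(Re^{\mathrm i\vartheta})\,d\vartheta\Big]\ge\pi S-\frac{2\pi n}R.$$

Here we used $\operatorname{Im}F(0)=-S$ and $|1-e^{2\mathrm i\vartheta}|=2\sin\vartheta$. Since $R^2\varepsilon_m$ is bounded in $m$, comparison with (3.4) gives $S\le Cn/\log m$. Together with (3.3), this proves (i).

(ii) The poles of (3.1) lie in the closed set $Z=\{u\pm\mathrm i:\ u\in\mathbb R,\ |u-1|\ge\eta\}$, which does not meet the segment $[0,1+\mathrm i]$. Choose a bounded convex open neighborhood $\Omega$ of this segment whose closure misses $Z$. There is $c_\eta>0$ with $|t-w|\ge c_\eta|w|$ for all $t\in\Omega$ and $w\in Z$. Thus $|\Phi''|\le c_\eta^{-2}S$ on $\Omega$. Mapping $\Omega$ conformally onto the unit disc with the origin fixed, we obtain

$$|\Phi''(1+\mathrm i)|\le c_\eta^{-2}S\,r_\eta^{\,m-2},$$

where $r_\eta<1$ depends only on $\eta$.

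On the other hand, put $u_j=1-b_j$ and note that $u_j^2+4\le6(1+b_j^2)$. By (3.1) and (3.2),

$$2|\Phi''(1+\mathrm i)|\ge\sum_j\Big(\frac1{u_j^2}-\frac1{u_j^2+4}\Big)\ge\sum_j\frac4{(u_j^2+4)^2}\ge\frac S{18}.$$

The factor $S$ cancels, and the two estimates bound $m$ in terms of $\eta$. ∎

**3.2. Construction of flat samples.** For $m\ge2$, let $V_m$ be the real span of $\psi',\dots,\psi^{(m)}$. These functions vanish at infinity. They are linearly independent because their poles have different orders. Let $d\sigma=du/(\pi(1+u^2))$ be the Cauchy probability measure. We first solve a continuous version of the problem.

**LEMMA 2.** *For each $m\ge2$ there is a measure $\nu\ge\sigma$ on $\mathbb R$ such that $\int P\,d\nu=0$ for all $P\in V_m$ and*

$$A_m:=\nu(\mathbb R)\le\min\{2m+2,\ C\log m\},$$

*where $C$ is an absolute constant.*

*Proof.* Suppose that $U$ is continuous on $\{\operatorname{Im}t\ge-1\}$, holomorphic in the interior, and $\mathcal O(1/|t|)$ at infinity. Suppose also that

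$$\operatorname{Re}U(u-\mathrm i)\ge\frac1{1+u^2}\quad(u\in\mathbb R),\qquad\operatorname{Im}U(t)=\mathcal O(t^m)\quad(t\in\mathbb R,\ t\to0).\tag{3.5}$$

Set $d\nu=\pi^{-1}\operatorname{Re}U(u-\mathrm i)\,du$, so that $\nu\ge\sigma$. The Schwarz integral formula for a half-plane reads

$$U(t)=\frac1{\mathrm i}\int\frac{d\nu(u)}{u-\mathrm i-t},\qquad\operatorname{Im}t>-1.$$

Taking real parts at $t=\mathrm iy$ and using monotone convergence gives $\nu(\mathbb R)=\lim_{y\to\infty}y\operatorname{Re}U(\mathrm iy)$. For real $t$, the formula gives $\operatorname{Im}U(t)=-\int\psi'(u-t)\,d\nu(u)$. By (3.5), the derivatives of orders $0,\dots,m-1$ of this function vanish at $0$, so $\nu$ annihilates $V_m$.

We give two choices of $U$ and keep the one with smaller mass.

*First choice.* Let $\zeta=t/(t+2\mathrm i)$ and $U=1-\zeta^m(1+\zeta)^2/4$. At $t=u-\mathrm i$ we have $|\zeta|=1$ and $|1+\zeta|^2/4=u^2/(1+u^2)$. Thus (3.5) holds, and the mass is $2m+2$.

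*Second choice.* On the strip $|\operatorname{Im}t|\le1$, where $|\tanh(\pi t/4)|\le1$, define

$$T(t)=\int_0^t\tanh^{2m}(\pi s/4)\,ds,\qquad R=2+\frac4\pi\sum_{j=0}^{m-1}\frac1{2j+1}\le C\log m.$$

The function $T$ is real on the real axis, and $|T'|\le1$, so $|\operatorname{Im}T|\le1$. The substitution $v=\tanh(\pi s/4)$ gives $\int_0^\infty(1-T'(s))\,ds=R-2$. Integrating first horizontally and then vertically, we find $|T(t)-t|\le R$ on the strip. It follows that

$$|R^2+T^2|\ge R^2+|T|^2-2\ge\tfrac12(R^2+|T|^2)\ge\tfrac16(R^2+|t|^2).$$

Hence $\Lambda(t)=R^2t/(R^2+T(t)^2)$ is holomorphic on the closed strip and real on the real axis. It satisfies $\Lambda(t)=t+\mathcal O(t^m)$ at the origin and, with absolute constants,

$$|\Lambda(t)|\le\frac{CR^2}{R+|t|},\qquad|\Lambda'(t)|\le\frac{CR^2}{R^2+|t|^2}.\tag{3.6}$$

Write $\Lambda(u)=\int\hat\Lambda(s)e^{\mathrm ius}\,ds$ on the real axis. Shifting the contour shows that the Fourier transform of $\Lambda(\cdot-\mathrm i)$ is $e^s\hat\Lambda(s)$. By (3.6),

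$$\|\Lambda(\cdot-\mathrm i)\|_2^2+R^2\|\Lambda'(\cdot-\mathrm i)\|_2^2\le CR^3.$$

The Cauchy–Schwarz inequality and Plancherel's theorem therefore give

$$\int e^s|\hat\Lambda(s)|\,ds\le\Big(\int\frac{ds}{1+R^2s^2}\Big)^{1/2}(CR^3)^{1/2}\le CR.$$

Consequently, the function

$$E(t)=2\mathrm i\int_0^\infty\hat\Lambda(s)e^{\mathrm its}\,ds$$

is continuous on $\{\operatorname{Im}t\ge-1\}$ and holomorphic in the interior. It satisfies $|E|\le B-1$ for some $B$ with $1\le B\le CR$. Since $\Lambda$ is real on the real axis, $\operatorname{Im}E=\Lambda$ there.

Now put

$$W(t)=2B-\mathrm it+E(t),\qquad U=10B/W.$$

On the half-plane we have $\operatorname{Re}W\ge B$, and on its boundary

$$|W(u-\mathrm i)|^2\le(3B+|u|)^2\le10B^2(1+u^2).$$

This proves the first condition in (3.5). The second holds because $\operatorname{Im}W(t)=\Lambda(t)-t$ for real $t$. Finally, $U=\mathcal O(1/|t|)$ since $E$ is bounded, and the mass is $10B\le C\log m$. ∎

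Define

$$K_m=\pi m(1+A_m)\le\min\{\pi m(2m+3),\ Cm\log m\}.\tag{3.7}$$

The next lemma turns the measure into a sample. Part (ii) is a version of Kane's argument [11] with a prescribed right-hand side.

**LEMMA 3.** (i) *Every nonzero $P\in V_m$ satisfies $\sup P>0$ and*

$$|P(0)|\le\frac12\int_{\mathbb R}|P'|\,du\le K_m\sup P.$$

(ii) *Let $q>K_m$ be an integer. Let $\xi$ be a linear functional on $V_m$ with $\xi(P)<(q-K_m)\sup P$ for all $P\ne0$. Then there are $u_1,\dots,u_q\in\mathbb R$ such that*

$$\sum_{j=1}^qP(u_j)=\xi(P)\qquad\forall\,P\in V_m.$$

*Proof.* (i) The number $s=\sup P$ is positive because $\int P\,d\nu=0$ and $\nu$ has full support. The first inequality follows from $P(\pm\infty)=0$.

The substitution $u=\tan(\vartheta/2)$ gives $(u-\mathrm i)^{-1}=\frac{\mathrm i}2(1+e^{-\mathrm i\vartheta})$ and $d\sigma=d\vartheta/(2\pi)$. Thus $P$ becomes a trigonometric polynomial $\tilde P$ of degree at most $m$. Bernstein's inequality in $L^1$ states that $\|\tilde P'\|_1\le m\|\tilde P\|_1$ [17, Chapter X]. Since $|P|\le s+(s-P)$ and $\sigma\le\nu$, we conclude that

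$$\int|P'|\,du\le2\pi m\int|P|\,d\sigma\le2\pi m\Big(s+\int(s-P)\,d\nu\Big)=2K_ms.$$

(ii) For $P\in V_m$, let $\sigma_P$ be the probability measure proportional to $e^P\sigma$. Let $u_j(P)$ be its quantile of level $(j-\frac12)/q$. The density of $\sigma_P$ is positive, so $u_j(P)$ is continuous in $P$.

The distribution functions of $q\sigma_P$ and of the counting measure of these quantiles differ by at most $\frac12$. Integration by parts and (i) give

$$\sum_jP(u_j(P))\ge q\int P\,d\sigma_P-K_m\sup P\ge q\log\int e^P\,d\sigma-K_m\sup P.\tag{3.8}$$

For the last step, observe that $s\mapsto\log\int e^{sP}d\sigma$ is convex, vanishes at $0$, and has derivative $\int P\,d\sigma_P$ at $1$.

Fix an inner product on $V_m$, and define a continuous map $\Gamma:V_m\to V_m$ by

$$\langle\Gamma(P),P_1\rangle=\sum_jP_1(u_j(P))-\xi(P_1)\qquad\forall\,P_1\in V_m.$$

As $s\to\infty$, the quantity $s^{-1}\log\int e^{sP}d\sigma$ increases to $\sup P$. By Dini's theorem, the convergence is uniform on the unit sphere. Hence (3.8) and the assumption on $\xi$ imply $\langle\Gamma(P),P\rangle>0$ on a sufficiently large sphere. By Brouwer's theorem, $\Gamma$ has a zero, and the corresponding quantiles are the required points. ∎

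**THEOREM 2.** *There are absolute constants $c,C>0$ such that*

$$c\,\frac n{\log n}\le M(n)\le C\,\frac n{\log n}\qquad\forall\,n\ge2.$$

*Proof.* The upper bound follows from Theorem 1(i). If $n>K_m$, apply Lemma 3(ii) with $q=n$ and $\xi=0$. The sample $b_j=-u_j$ then has $m(b)>m$, and (3.7) gives the lower bound. ∎

## 4. Worst-case convergence analysis.

**4.1. Slow convergence near a flat minimizer.** We first show that flatness along the constant images determines the rate, provided that the total variation dominates in all other directions. Some care is needed because inexact iterates need not be constant images.

**THEOREM 3.** *Let $\bar x$ be a positive multiple of $\mathbf 1$, and let $m\ge4$ be even. Assume that*

(a) *$\varphi(t):=f(\bar x+t\mathbf 1)-f(\bar x)=a_0t^m+\mathcal O(t^{m+1})$ with $a_0>0$;*

(b) *$|\nabla f_0(\bar x)^Tu|\le\omega_0J(u)$ for some $\omega_0<1$ and all $u\in\mathbb R^n$.*

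*Then $\bar x$ is a strict local minimizer, and the smallest KL exponent of $f$ at $\bar x$ is $1-1/m$. Moreover, there is an open set containing $\bar x+t\mathbf 1$ for all small $t\ne0$ such that every run starting in it converges to $\bar x$ and satisfies*

$$f(x^{(k)})-f(\bar x)\asymp k^{-m/(m-2)}.\tag{4.1}$$

*Proof.* By (b), there are $\varepsilon>0$ and a closed ball $\mathcal B$ centered at $\bar x$, contained in the open orthant, such that

$$|\nabla f_0(x)^T\Pi u|\le(1-\varepsilon)J(u)\qquad\forall\,x\in\mathcal B,\ u\in\mathbb R^n.\tag{4.2}$$

Write $x=\bar x+t(x)\mathbf 1+\Pi x$ and $\Sigma(x)=f(x)-f(x-\Pi x)$. Integrating (4.2) along the segment from $x-\Pi x$ to $x$ gives

$$f(x)-f(\bar x)=\varphi(t(x))+\Sigma(x),\qquad\varepsilon J(x)\le\Sigma(x)\le2J(x).\tag{4.3}$$

Shrink $\mathcal B$ so that $\varphi$ is strictly convex on $t(\mathcal B)$. Then $\bar x$ is the unique minimizer of $f$ on $\mathcal B$.

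Let $x\in\mathcal B$ and $w\in\partial f(x)$. The subgradient inequality for $f_1$, tested at $x-\Pi x$, and (4.2) give

$$w^T\Pi x\ge\varepsilon J(x).\tag{4.4}$$

Thus $\|w\|\ge c$ whenever $x$ is not constant. If $x=\bar x+t\mathbf 1$, then $\mathbf 1^Tw=\varphi'(t)$, and (4.2) shows that $-\Pi\nabla f_0(x)\in\partial J(x)$. Hence $\operatorname{dist}(0,\partial f(x))=|\varphi'(t)|/\sqrt n$. This proves the assertion on the exponent, and it shows that $\bar x$ is the only stationary point in $\mathcal B$.

Now suppose $x^{(k)}\in\mathcal B$. After shrinking $\mathcal B$ once more, we have

$$\tfrac\varepsilon2J(x^{(k)})\le\Delta_k\le2J(x^{(k)})+C\|x^{(k)}-\bar x\|^2.\tag{4.5}$$

The left inequality follows by evaluating $h_k$ at $x^{(k)}-\Pi x^{(k)}$, where its value is at most $-\varepsilon J(x^{(k)})+CJ(x^{(k)})^2$. For the right inequality, (b) gives, with $c_0$ as in Lemma 1,

$$h_k(z)\ge-2J(x^{(k)})-L\|x^{(k)}-\bar x\|\,\|z-x^{(k)}\|+c_0\|z-x^{(k)}\|^2.$$

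By (2.2) and (4.5), every step from a sufficiently small open ball $\mathcal B'$ centered at $\bar x$ ends in $\mathcal B$. Choose $s>0$ such that

$$\mathcal N=\{x\in\mathcal B:\ f(x)<f(\bar x)+s\}\subset\mathcal B'.$$

A run starting in the open set $\mathcal N$ stays there. By Lemma 1, it converges to $\bar x$ and satisfies the upper bound in (4.1).

For the lower bound, write $t_k=t(x^{(k)})$ and $\Sigma_k=\Sigma(x^{(k)})$. Equations (2.2), (4.3), and (4.5) provide $c_1\in(0,1)$ such that

$$\Sigma_k-\Sigma_{k+1}+\varphi(t_k)-\varphi(t_{k+1})\ge c_1\big(\Sigma_k+|t_{k+1}-t_k|^2\big).$$

By convexity and Young's inequality,

$$\varphi(t_k)-\varphi(t_{k+1})\le|\varphi'(t_k)|\,|t_{k+1}-t_k|\le\tfrac{c_1}2|t_{k+1}-t_k|^2+C_1t_k^{2m-2}.$$

Therefore

$$\Sigma_{k+1}+\tfrac{c_1}2|t_{k+1}-t_k|^2\le(1-c_1)\Sigma_k+C_1t_k^{2m-2}.\tag{4.6}$$

The constants do not depend on $\mathcal B'$. Put $C_2=2C_1/c_1$ and

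$$\mathcal U=\{x\in\mathcal N:\ \Sigma(x)<C_2\,t(x)^{2m-2}\}.$$

This open set contains $\bar x+t\mathbf 1$ for all small $t\ne0$. If $x^{(k)}\in\mathcal U$, then $t_k\neq0$, and (4.6) yields

$$\Sigma_{k+1}<\big(1-\tfrac{c_1}2\big)C_2t_k^{2m-2},\qquad|t_{k+1}-t_k|\le C_3|t_k|^{m-1}.$$

For $\mathcal B'$ small enough, the second inequality implies $t_{k+1}^{2m-2}\ge(1-\frac{c_1}2)t_k^{2m-2}$, so $x^{(k+1)}\in\mathcal U$. It also implies $|t_{k+1}|^{2-m}\le|t_k|^{2-m}+C$. Thus every run starting in $\mathcal U$ has $|t_k|\ge ck^{-1/(m-2)}$, and (4.3) gives the lower bound in (4.1). ∎

**4.2. Image deblurring.** To obtain condition (b), we arrange a flat sample on the grid in small groups whose contributions to the gradient cancel locally. For a field $v=(v^1,v^2)$ on $\mathbb Z^2$, the adjoint of the gradient is

$$(\nabla^Tv)_i=v^1_{i-e_1}-v^1_i+v^2_{i-e_2}-v^2_i.$$

**DEFINITION 3.** *A cell for the kernel $\kappa$ consists of an integer $\ell$, a nonzero pattern $\chi:\mathbb Z^2\to\{-1,0,1\}$ supported in $\{0,\dots,\ell-1\}^2$, and a finitely supported field $v$ with $\nabla^Tv=\kappa*\chi$. Its load is*

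$$\omega=\sup\Big\{\Big|\sum_{z\in\mathbb Z^2}a_zv_{i-\ell z}\Big|_*:\ i\in\mathbb Z^2,\ 0\le a_z\le1\Big\}.$$

*We denote by $q_N$ the number of $z\in\mathbb Z^2$ for which the supports of $\chi$ and $v$, translated by $\ell z$, lie in $\{1,\dots,N-1\}^2$.*

Clearly $q_N/n\to\ell^{-2}$. Summing the identity $\nabla^Tv=\kappa*\chi$ shows that $\chi$ takes the values $1$ and $-1$ equally often. For the translates counted by $q_N$, the identity remains valid on the grid, with $H^T$ in place of convolution, under either boundary condition for $\nabla$.

**EXAMPLE 1 (any kernel).** Let $\chi$ equal $1$ at $e_1$, $-1$ at $0$, and zero elsewhere, and let $v=(\kappa,0)$. For large $\ell$ the translates of $v$ have disjoint supports, so $\omega=\max_j\kappa_j\le1$.

**EXAMPLE 2 (the blur in [5]).** The $9\times9$ Gaussian kernel with standard deviation $1$ is $\kappa_{(i,j)}=w_iw_j$. Here $w_j$ is proportional to $e^{-j^2/2}$ for $|j|\le4$ and is zero otherwise. To five decimals,

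$$(w_0,\dots,w_4)=(0.39894,\ 0.24197,\ 0.05399,\ 0.00443,\ 0.00013).$$

Take $\ell=2$, $\chi_{(i,j)}=(-1)^{i+j}$ on $\{0,1\}^2$, and $v_{(i,j)}=(w_i(w_{j-1}-w_j),0)$.

The sum of $w_i$ over either parity class is at most $w_0+2w_2+2w_4<0.508$. Within either parity class, the differences $w_{j-1}-w_j$ of one sign have total modulus $w_0-w_1+w_2-w_3+w_4<0.207$. Those of the other sign have total modulus $w_1-w_2+w_3-w_4<0.193$. Hence

$$\omega<0.508\cdot0.207<0.106.$$

**EXAMPLE 3 (anisotropic denoising).** Let $H=I$ and $\ell=4$. Let $\chi$ equal $-1$ at $(1,1)$, $1$ at $(2,2)$, and zero elsewhere. These pixels are joined by four edge-disjoint paths: the path through $(2,1)$, the path through $(1,0),(2,0),(3,0),(3,1),(3,2)$, and their reflections in the diagonal. Let $v$ send a flow of $\frac14$ along each path. Since $|\cdot|_*$ is the maximum norm, $\omega=\frac14$.

We can now prove the main lower bound.

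**THEOREM 4.** *Suppose that $\kappa$ has a cell whose load satisfies $\rho\omega<2\gamma$. Let $m\ge4$ be even. Assume that $q_N>K_m$ if $N$ is even, and that $q_N>\frac32K_m$ if $N$ is odd. Then, for every positive constant image $\bar x$, there is $g\in\mathbb R^n$ for which all conclusions of Theorem 3 hold. In particular,*

$$p_N\le1+C\,\frac{\log n}n\qquad\forall\,N\ge N_0,\tag{4.7}$$

*where $C$ and $N_0$ depend only on the cell.*

*Proof.* Put $q=q_N$, and let $(\chi^{[j]},v^{[j]})$, $1\le j\le q$, be the translates in Definition 3. The patterns have disjoint supports. Let $r$ be the number of entries of $\chi$ equal to $1$. Write the number of remaining pixels as

$$n-2rq=2e+e',\qquad e'\in\{0,1\}.$$

Thus $e'=0$ exactly when $N$ is even.

Let $\xi_0(P)$ be the coefficient of $\psi^{(m)}$ in $P\in V_m$. For $Y>0$, define

$$\xi(P)=\frac1{2r}\Big(\frac{\xi_0(P)}Y-2eP(Y)-e'P(0)\Big).$$

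As $Y\to\infty$, this converges to $-e'P(0)/(2r)$, uniformly on the unit sphere of $V_m$. By Lemma 3(i), the limit is at most $\frac{e'}2K_m\sup P$. Since $\sup P$ is bounded away from zero on that sphere, Lemma 3(ii) applies for all large $Y$. Let $u_1,\dots,u_q$ be the points it provides.

Define $b\in\mathbb R^n$ by $b=|u_j|\chi^{[j]}$ on the support of $\chi^{[j]}$. Among the remaining pixels, give $e$ the value $Y$, give $e$ the value $-Y$, and give $e'$ the value $0$. Set

$$g=\bar x+\gamma b.$$

The sample $b$ is symmetric, so $\Phi_b$ is even. For even $l$ with $2\le l\le m$, the function $\psi^{(l)}$ is even, and therefore

$$\Phi_b^{(l)}(0)=2r\sum_j\psi^{(l)}(u_j)+2e\psi^{(l)}(Y)+e'\psi^{(l)}(0)=\frac{\xi_0(\psi^{(l)})}Y.$$

This is zero for $l<m$ and positive for $l=m$. Since $H\mathbf 1=\mathbf 1$, we have $f(\bar x+t\mathbf 1)=\rho\Phi_b(t/\gamma)$ for small $t$. Condition (a) of Theorem 3 follows.

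Next put $a_j=2\psi'(|u_j|)\in[0,1]$. Since $\psi'$ is odd,

$$\nabla f_0(\bar x)=-\frac\rho{2\gamma}\nabla^T\Big(\sum_ja_jv^{[j]}\Big)-\frac\rho\gamma H^To.$$

Here $o$ collects the values $\psi'(b_i)$ at the remaining pixels. Its entries have modulus at most $1/Y$ and sum to zero, so $H^To\perp\mathbf 1$. By the definition of the load,

$$|\nabla f_0(\bar x)^Tu|\le\Big(\frac{\rho\omega}{2\gamma}+\frac{C'}Y\Big)J(u)\qquad\forall\,u\in\mathbb R^n,$$

with $C'$ independent of $Y$. Condition (b) thus holds for large $Y$.

Theorem 3 now gives $p_N\le m/(m-2)$. By (3.7) and $q_N/n\to\ell^{-2}$, we can choose $m\ge cn/\log n$ for large $N$. This proves (4.7). ∎

By Example 1, the theorem applies to every kernel with $\rho\max_j\kappa_j<2\gamma$. Example 2 covers the experiment in [5].

**COROLLARY 1.** *Consider the model of* [5, section 4.1]: *isotropic total variation, the kernel of Example 2, $\gamma=0.02$, and $\rho=0.35$. Then (4.7) holds. For $N=256$, there is an observed image for which $f$ has a strict local minimizer $\bar x$ with smallest KL exponent $47/48$. Every run from a nonempty open set of starting points satisfies*

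$$f(x^{(k)})-f(\bar x)\asymp k^{-24/23}.$$

*Proof.* We have $\rho\omega<0.0371<2\gamma$. The cell is supported in $[-4,4]\times[-4,5]$. For $N=256$, its translate by $2z$ therefore fits whenever $z\in\{3,\dots,125\}^2$. By (3.7),

$$q_{256}\ge123^2=15129>14929>48\cdot99\,\pi\ge K_{48}.$$

Apply Theorem 4 with $m=48$. ∎

**4.3. Matching guarantees.** We finally show that the order in (4.7) is exact in two settings. In the first, the condition $\rho\omega<2\gamma$ also locates the exact threshold.

**THEOREM 5.** *The following statements hold, with constants independent of $N$.*

(i) *If $H=I$ and $J$ is anisotropic, then $p_N\ge1+c\log n/n$ for all $\rho,\gamma>0$. If in addition $\rho<8\gamma$, then $p_N-1\asymp\log n/n$ for large $N$.*

(ii) *If $H=I$, $J$ is anisotropic, and $\rho>8\gamma$, then $p_N\ge1+c$, where $c>0$ depends only on $\rho/\gamma$.*

(iii) *For any fixed kernel and either total variation, $p_N-1\asymp\log n/n$ for large $N$, provided that $\rho\le\gamma/N$.*

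*Proof.* (i) Fix $g$ and a stationary point $\bar x$. We show that $f$ has KL exponent $1-1/M$ at $\bar x$, where $M=M(n)$.

Take $x\ge0$ so close to $\bar x$ that $\bar x_i<\bar x_j$ implies $x_i<x_j$, and $\bar x_i>0$ implies $x_i>0$. Partition the pixels into the level sets $B$ of $x$. Both $x$ and $\bar x$ are constant on each $B$, with values $t_B$ and $\bar t_B$.

Let $c_B$ be the sum of $\operatorname{sign}(x_i-x_j)$ over the grid edges with $i\in B$ and $j\notin B$. Then $J(x)=\sum_Bc_Bt_B$ and $J(\bar x)=\sum_Bc_B\bar t_B$. Put $b=(g-\bar x)/\gamma$, let $b_B$ be its restriction to $B$, and define

$$\varphi_B(t)=c_Bt+\rho\big(\Phi_{b_B}(t/\gamma)-\Phi_{b_B}(0)\big).$$

We obtain

$$f(x)-f(\bar x)=\sum_B\varphi_B(t_B-\bar t_B).\tag{4.8}$$

A block with $t_B=0$ also has $\bar t_B=0$ and contributes nothing. If $t_B>0$, then every $w\in\partial f(x)$ satisfies

$$\sum_{i\in B}w_i=\varphi_B'(t_B-\bar t_B),\tag{4.9}$$

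because the contributions of the edges inside $B$ cancel.

The zero of $\varphi_B$ at the origin has order either $1$ or $m(b_B)\le M$. In both cases $|\varphi_B|\le C|\varphi_B'|^{M/(M-1)}$ near the origin. Only finitely many pairs $(B,c_B)$ can occur, so the constant and the neighborhood can be chosen independently of $x$. Equations (4.8) and (4.9) give

$$f(x)-f(\bar x)\le C\|w\|^{M/(M-1)},$$

as claimed. By Lemma 1 and Theorem 2,

$$p_N\ge\frac M{M-2}\ge1+c\,\frac{\log n}n.$$

For $\rho<8\gamma$, the reverse bound follows from Theorem 4 and Example 3.

(ii) Increasing a single pixel is always feasible, and each pixel lies on at most four edges. The directional derivative at a stationary point is nonnegative, so $-\frac\rho\gamma\psi'(b_i)+4\ge0$. Hence

$$\psi'(b_i)\le\frac{4\gamma}\rho<\frac12=\psi'(1)\qquad\forall\,i.$$

It follows that $|b_i-1|\ge\eta$ for some $\eta>0$ depending only on $\rho/\gamma$. By Theorem 1(ii), the argument in (i) applies with $M=M_\eta$.

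(iii) The upper bound on $p_N$ follows from Theorem 4 and Example 1.

For the lower bound, join each ordered pair of pixels by a horizontal segment followed by a vertical one. Each edge is used by at most $N^3$ pairs, and therefore

$$\|\Pi u\|_1\le\frac1n\sum_{i,j}|u_i-u_j|\le\sqrt2\,NJ(u).$$

Since $\|\nabla f_0(x)\|_\infty\le\rho/(2\gamma)$, inequalities (4.2) and (4.4) hold for all $x\ge0$, with $\varepsilon=1-1/\sqrt2$. Thus the subgradients at nonconstant images are bounded away from zero, and every stationary point $\bar x$ is constant.

At a positive constant image $\bar x+t\mathbf 1$, every subgradient $w$ satisfies $\mathbf 1^Tw=\frac\rho\gamma\Phi_b'(t/\gamma)$, where $b=(g-\bar x)/\gamma$. As in (i), $f$ therefore has KL exponent $1-1/M(n)$ at $\bar x$. Lemma 1 and Theorem 2 complete the proof. ∎

## 5. Conclusions.

For the deblurring model tested in [5], the guarantee $\mathcal O(k^{-p})$ with some $p>1$ cannot be replaced by one with a fixed $p>1$ valid at all image sizes. At the size used there, no exponent above $24/23$ is valid for all observed images. For anisotropic denoising, the best exponent is $1+\Theta(\log n/n)$ when $\rho<8\gamma$ and is bounded away from $1$ when $\rho>8\gamma$.

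These are asymptotic worst-case statements. The data are specially chosen, may contain large outliers, and are obtained by a fixed point argument. We make no claim about typical noise, and we have not shown that the flat minimizers are global. The borderline case $\rho=8\gamma$ remains open. It is also open whether, at a fixed ratio $\rho/\gamma$, a blur or the curvature of the isotropic total variation can make $p_N-1$ of smaller order than $\log n/n$.
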